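# Sharp Limits to Heat Death in Closed-Loop Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model retrained on its own samples, drawn at a temperature $T\neq1$, is expected to undergo "heat death": some outputs disappear and the others become equally likely. Marchi, Soatto, Chaudhari and Tabuada proved this for a fixed number $n$ of outputs, up to an unspecified function of the training error $\delta$.

We determine how far the result extends as $n$ grows. With $\delta$ measured in total variation, the guarantee of heat death has a sharp threshold at $n\delta=c_T=|T-1|\,T^{T/(1-T)}$. Beyond it, every distribution whose largest $c_T/\delta+O(1)$ entries are equal can return infinitely often. Up to an error that vanishes with $\delta$, uniformly in $n$, no other non-degenerate distribution can.

Time averages separate high from low temperature. For $T>1$, the worst average distance from degeneracy is of order $\delta$ in every dimension. For $T<1$ it is of order $\min\{1,\delta+n^{1/T-1}\delta^{1/T}\}$, and a learner that slightly overweights one random training example can cancel the temperature exactly.

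## 1. Introduction

Generated text and images now enter the corpora on which later models are trained. This feedback can destroy the distribution that the first model learned [11]. Retaining all past data prevents this in several settings with unbiased sampling [1, 3], but sampling is usually biased by a temperature.

We study the model of Marchi, Soatto, Chaudhari and Tabuada [9], in which data accumulate and each trained model lies within $\delta$ of the empirical distribution. For $\delta=0$ this is a nonlinear Pólya urn, whose limits are classical [5, 7]. Theorems 2 and 3 of [9] cover $\delta>0$. They show that every set of outputs eventually has nearly equal probabilities or contains an output of nearly zero probability, with a tolerance $\sigma(\delta)$ that tends to zero. The two temperature regimes are treated symmetrically.

For fixed $n$ and $\delta\to0$, the model therefore ends up close to uniform on a subset. However, every distribution with entries below $\sigma(\delta)$ satisfies the conclusion, and Remark 2 of [9] already raises the question of large $n$. Later work gives explicit bounds in the Euclidean [4] and Fisher–Rao [8] metrics, the latter with attention to dimension. Those bounds require a sufficiently large stream of human data. To our knowledge, the dependence on $n$ and $\delta$ without such data has not been determined.

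We determine it for the softmax temperature. 1) We describe the possible limit points, with an error independent of $n$. 2) We construct a learner that visits all the non-degenerate ones, which locates the threshold $n\delta=c_T$. 3) We give a memoryless learner that cancels any low temperature. 4) We find the worst time-averaged distance from degeneracy up to constant factors, both under total variation accuracy and under the Euclidean assumption of [9].

## 2. Notation

- $\Delta^n$ is the probability simplex on $[n]=\{1,\dots,n\}$, $n\ge2$, with vertices $e_i$. We write $x(A)=\sum_{i\in A}x_i$.
- $d(x,y)=\frac12\|x-y\|_1$ is the total variation distance.
- $u_A$ is the uniform vector on a nonempty set $A$. Such vectors are called *flat*, and $\rho(x)=\min_A d(x,u_A)$.
- $x_{(1)}\ge\dots\ge x_{(n)}$ are the sorted entries of $x$, and $S_j(x)=\sum_{i\le j}x_{(i)}$. Each $S_j$ is $1$-Lipschitz for $d$.
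- For $m\le n$, $\mathcal P_m=\{x\in\Delta^n:x_{(1)}=x_{(m)}\}$ is the set of vectors with a *plateau* of width at least $m$.
- The temperature $T>0$, $T\ne1$, is fixed. We put $\beta=1/T$, $b=\max\{1,\beta\}$ and $s=\operatorname{sign}(T-1)$.
- Positive constants $c,C$ depend only on $T$ and may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 3. Generative Closed-Loop Learning

### 3.1. Sampling with temperature

A model is a vector $q\in\Delta^n$. As in [9], temperature acts on the whole output, so samples are drawn from
$$\tau(q)_i=q_i^\beta\Big/\sum_jq_j^\beta .$$

### 3.2. Learning process

An initial dataset $Y(1),\dots,Y(\ell)\in\{e_1,\dots,e_n\}$ is given. At each time $k\ge\ell$, a *learner* chooses a model $\Theta(k)$ using the past and, possibly, independent randomness. Then
$$Y(k+1)\sim\tau(\Theta(k)),\qquad \Theta^*(k)=\frac1k\sum_{i\le k}Y(i).$$

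**Assumption 1.** The learner is *$\delta$-accurate*, where $0<\delta\le1$: for all $k\ge\ell$, $d(\Theta(k),\Theta^*(k))\le\delta$.

This implies the Euclidean accuracy bound of [9, Assumption 2] with constant $\sqrt2\,\delta$. That bound is the only property of training used in the proofs of [9].

The learners we construct are randomized functions of the current dataset, as the training map of [9] permits. They are not exact likelihood maximizers over a fixed family. Our lower bounds concern what can be deduced from accuracy.

### 3.3. Problem statement

We ask which vectors can be limit points of $\Theta(k)$, and how large the average
$$\bar\rho=\limsup_{K\to\infty}\frac1{\log K}\sum_{k=\ell}^K\frac{\rho(\Theta(k))}{k}$$
can be. The weights $1/k$ match the step size of the process and give equal weight to each doubling of the dataset.

## 4. Estimates that do not depend on the dimension

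### 4.1. Temperature

The threshold comes from the competition between one output and $m$ equally likely ones. Define
$$h_m(z)=\frac{z^\beta}{z^\beta+m^{1-\beta}(1-z)^\beta},\qquad 
\delta_m=\max_{0\le z\le 1/(m+1)}s\,\big(h_m(z)-z\big).$$
The map $h_m$ is an increasing bijection of $[0,1]$ that fixes $1/(m+1)$. Choose a maximizer $z_m$, and let $y_m=h_m(z_m)=z_m+s\delta_m$.

**Lemma 1.**

(a) *If $|A|=m$ and $z=q(A^c)$, then $s\,(\tau(q)(A^c)-h_m(z))\ge0$. Equality holds when $q=(1-z)u_A+ze_i$ with $i\notin A$.*

(b) *For each $\epsilon>0$ there is $c_\epsilon>0$, independent of $m$, such that $s(h_m(z)-z)\ge c_\epsilon z$ for $0\le z\le(1-\epsilon)/(m+1)$.*

(c) *The numbers $\delta_m$ are positive and strictly decreasing, and $\delta_m=c_T/m+O(m^{-2})$. Both $(m+1)z_m$ and $(m+1)y_m$ lie in $[c,1-c]$.*

*Proof.* For $\beta<1$ we have $\sum_{A^c}q_i^\beta\ge z^\beta$ and $\sum_Aq_i^\beta\le m^{1-\beta}(1-z)^\beta$. Both inequalities reverse for $\beta>1$. This gives (a).

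For $0<z<1/(m+1)$, put $\kappa=(mz/(1-z))^{\beta-1}$. Then $h_m(z)/z=\kappa/(1-z+\kappa z)$ and $s(\kappa-1)>0$. Since $z\le1/2$,
$$s(h_m(z)-z)\ge z\,|\kappa-1|/(\kappa+1).$$
This proves (b), and shows that $\delta_m>0$ and that $z_m,y_m$ lie strictly between $0$ and $1/(m+1)$.

For $0<z<1$, the quantity $s\,h_m(z)$ strictly decreases in $m$. Hence so does $\delta_m$. Finally,
$$(m+1)\,h_m\big(v/(m+1)\big)=v^\beta+O(1/m)$$
uniformly on $[0,1]$, and $|v^\beta-v|$ attains its maximum $c_T$ at a unique interior point. This proves the rest of (c). ∎

The critical plateau width is
$$M=\min\{m:\delta_m<\delta\}=c_T/\delta+O(1).\tag{4.1}$$

It is classical that tempering is monotone in the majorization order [10]. We need a quantitative version that tolerates training error. Define the *effective error*
$$\eta(x,q)=d(x,q)+\mathbf 1_{T<1}\,\frac{\|q-x\|_\beta^\beta}{\|q\|_\beta^\beta}.$$
If $T<1$ and $d(x,q)\le\delta$, then $\|q-x\|_\beta^\beta\le2\delta^\beta$. Hölder's inequality gives, for every $B$ with $q(B)>0$,
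$$\eta(x,q)\le\delta+2\delta^\beta|B|^{\beta-1}q(B)^{-\beta}.\tag{4.2}$$

**Lemma 2.** *Let $x,q\in\Delta^n$ and $a>0$. Let $w\in[0,1]^n$ satisfy $w_i=1$ when $x_i>a$ and $w_i=0$ when $x_i<a$. Put $p=\langle w,x\rangle$ and $\Psi=\sum_i\min\{x_i,|x_i-a|\}$. Then $\rho(x)\le\Psi\le1$ and*
$$s\,\langle w,x-\tau(q)\rangle\ \ge\ c\,p(1-p)\Psi-C\eta(x,q).$$

*Proof.* Rounding each entry of $x$ to the nearer of $0$ and $a$ costs $\Psi$ in the $1$-norm. If the result is nonzero, normalizing it costs at most $\Psi$ again. Otherwise $\Psi=1$. In both cases $\rho(x)\le\Psi\le1$.

Let $g(z)=a^{1-\beta}z^\beta$, $\psi_i=\min\{x_i,|x_i-a|\}$ and $\varepsilon_i=|q_i-x_i|$. With $\kappa=\min\{\frac12,|1-\beta|,|2^{1-\beta}-1|\}$, we claim that
$$\begin{aligned}
s\,(x_i-g(q_i))&\ge\kappa\psi_i-C\varepsilon_i&&\text{if }x_i\ge a,\\
s\,(g(q_i)-x_i)&\ge\kappa\psi_i-C\varepsilon_i-C\,\mathbf 1_{T<1}\,g(\varepsilon_i)&&\text{if }x_i\le a.
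\end{aligned}\tag{4.3}$$
The first line follows by comparing $g$ with its tangent at $a$.

For the second, let $\tilde g$ interpolate $g$ linearly at $0,a/2,a$ and be constant afterwards. Then $\tilde g(x_i)=x_i+(2^{1-\beta}-1)\psi_i$. If $T>1$, then $\tilde g$ is a $2$-Lipschitz minorant of $g$, which suffices. If $T<1$, then $g(x_i)\le\tilde g(x_i)$, and convexity gives
$$g(q_i)-g(x_i)\le g(a+\varepsilon_i)-g(a)\le C\varepsilon_i+Cg(\varepsilon_i).$$

Now put $G_1=\sum w_ig(q_i)$ and $\Psi_1=\sum w_i\psi_i$, and define $G_2,\Psi_2$ with the weights $1-w_i$. Thus $\langle w,\tau(q)\rangle=G_1/(G_1+G_2)$. With the constant of (4.3), set
$$H_1=p-s\big(\kappa\Psi_1-C\|q-x\|_1\big),\qquad H_2=1-p+s\big(\kappa\Psi_2-C\|q-x\|_1\big).$$
Then $H_1+H_2\in[\frac12,\frac32]$, and
$$s\Big(p-\frac{H_1}{H_1+H_2}\Big)=\frac{\kappa\big(p\Psi_2+(1-p)\Psi_1\big)-C\|q-x\|_1}{H_1+H_2}.\tag{4.4}$$

If $T>1$, (4.3) gives $G_1\le H_1$ and $G_2\ge H_2$. Hence $G_1/(G_1+G_2)\le H_1/(H_1+H_2)$, and (4.4) finishes the proof.

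If $T<1$, it gives $G_1\ge H_1$ and $G_2\le H_2+E$, where $E=C\sum g(\varepsilon_i)$ and $H_2\ge0$. Therefore
$$\frac{G_2}{G_1+G_2}\le\frac{\min\{G_2,H_2\}+E}{G_1+G_2}\le\frac{H_2}{H_1+H_2}+C\frac{\|q-x\|_\beta^\beta}{\|q\|_\beta^\beta},$$
and (4.4) applies again. ∎

### 4.2. Closed-loop learning

We use the standard passage from stochastic approximation to a differential inclusion [2]. Define $\xi$ by requiring that $v\,\xi(\log v)$ interpolate the counts $k\Theta^*(k)$ linearly in $v$. A *limit trajectory* is a locally uniform limit $x:\mathbb R\to\Delta^n$ of shifts $\xi(t_j+\cdot)$ with $t_j\to\infty$.

**Lemma 3.** *Every such sequence of shifts has a convergent subsequence. Under Assumption 1, almost surely every limit trajectory satisfies*
$$\dot x\in\operatorname{conv}\{\tau(q)-x:\ q\in\Delta^n,\ d(q,x)\le\delta\}\quad\text{for a.e. }t.\tag{4.5}$$
*The same holds with the Euclidean distance in both Assumption 1 and (4.5).*

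*Proof.* On $(\log k,\log(k+1))$ we have $\dot\xi+\xi=Y(k+1)$. So $\xi$ is $1$-Lipschitz for $d$, and the Arzelà–Ascoli theorem applies. The martingale
$$\sum_k\log(1+1/k)\,\big(Y(k+1)-\tau(\Theta(k))\big)$$
is bounded in $L^2$ and converges almost surely. On that event, the average of $\dot x+x$ over $[t,t+\epsilon]$ lies in the convex hull of $\{\tau(q):d(q,x(t))\le\delta+2\epsilon\}$. Let $\epsilon\to0$ at a point of differentiability, using compactness and the continuity of $\tau$. The Euclidean case is identical. ∎

In particular, every limit point of $\Theta^*(k)$ lies on a limit trajectory. We will use three elementary facts about these trajectories.

- **(F1)** To prove a linear inequality for $\dot x$, it suffices to check the velocities $\tau(q)-x$ in (4.5).
- **(F2)** For a.e. $t$, $\dot S_j=\dot x(B)$ for every set $B$ of $j$ largest entries of $x(t)$. Indeed, $S_j-x(B)$ has a minimum at $t$.
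- **(F3)** Let $V:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $\gamma>0$. If $\dot V\ge\gamma$ a.e. on $\{V>v\}$, or $\dot V\le-\gamma$ a.e. there, then $V\le v$ everywhere. Otherwise $V$ would be unbounded in one direction of time.

## 5. Main Results

We first restrict the limit points and show that the restriction is sharp. We then turn to time averages.

### 5.1. Accurate learning leads to a flat vector or a wide plateau

**Theorem 1.** *For every $n$, every initial dataset and every $\delta$-accurate learner, almost surely at least one of the following holds:*

(i) *there is a set $A$ with $|A|<M$ such that $\limsup_k d(\Theta(k),u_A)\le C\delta$;*

(ii) *$n\ge M$ and $\limsup_k d(\Theta(k),\mathcal P_M)\le C\delta^{1/(5+b)}$.*

*Proof.* By enlarging $C$, we may assume that $\delta$ is small. We work on the event of Lemma 3 and prove the bounds for every limit trajectory $x$. By Lemma 2, (4.1) and (4.2), whenever $j\le M$ and $2\delta\le S_j<1$,
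$$-s\dot S_j\ge c\,S_j(1-S_j)\rho(x)-C\delta S_j^{-b}.\tag{5.1}$$

*Step 1: one-way barriers.* Let $1\le|A|=m\le M-2$, so that $\delta<\delta_m$. If $x(A^c)=y_m$ and $d(q,x)\le\delta$, then $s(q(A^c)-z_m)\ge\delta_m-\delta>0$. Lemma 1(a) gives $s(\tau(q)(A^c)-y_m)>0$. By compactness, $s\dot x(A^c)$ has a positive lower bound while $x(A^c)$ lies in a small interval around $y_m$.

Consequently $\xi(A^c)$ cannot cross such an interval infinitely often in the direction $-s$. Shifting to the starts of those crossings would give a limit trajectory that stays in the interval for a positive time, although it starts at an endpoint and moves outward. Hence
$$\limsup_k\Theta^*(k)(A^c)\le y_m\quad\text{or}\quad\liminf_k\Theta^*(k)(A^c)\ge y_m.$$

Call $A$ *absorbing* in the first case, and also call $[n]$ absorbing. Fix an absorbing set $A$ of least size $r$. From now on put $m=\min\{r-1,M-2\}$. If $m\ge1$, no set of size $m$ is absorbing, so at all times
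$$1-S_m\ge y_m.\tag{5.2}$$

*Step 2: $x(A^c)\le C\delta$.* We may assume $A\ne[n]$. Then $y=x(A^c)\le y_r$ at all times. If $y>K\delta$ for a large constant $K$, then $q(A^c)\le(1+1/K)y_r\le(1-c)/(r+1)$. Parts (a) and (b) of Lemma 1 give $s\dot y\ge c(y-\delta)-\delta\ge\delta$. Apply (F3).

*Step 3: the mass cannot concentrate further.* We show that
$$1-S_j\ge c\,(m+1-j)/m\qquad(1\le j\le m).\tag{5.3}$$
Let $B$ index the $m$ largest entries, and put $y=1-S_m\ge y_m$. We first claim that, for a small constant $c_0$,
$$y\le c_0\ \text{ and }\ x_{(m+1)}\le c_0/m\quad\Longrightarrow\quad s\dot y\ge cy.\tag{5.4}$$

Suppose $T>1$. Lemma 1(c) gives $\delta<y_m-z_m\le(1-c)y$. Therefore
$$\sum_{B^c}q_i^\beta\ge\sum_{B^c}\min\{q_i,x_i\}^\beta\ge(c_0/m)^{\beta-1}(y-\delta)\ge4m^{1-\beta}y$$
for small $c_0$. Since $\sum_Bq_i^\beta\le m^{1-\beta}$, we get $\tau(q)(B^c)\ge4y/(1+4y)\ge2y$.

Suppose $T<1$. Now $\delta<z_m-y_m\le(1-c)z_m$, and the formula for $h_m$ gives $y_m\ge m^{\beta-1}z_m^\beta$. Hence $m^{1-T}\delta\le(1-c)y^T$. Also $\delta\le Cy_m\le Cc_0$. By the inequalities of Minkowski and Hölder,
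$$\tau(q)(B^c)^T=\frac{\|q|_{B^c}\|_\beta}{\|q\|_\beta}\le\frac{(c_0/m)^{1-T}y^T+\delta}{m^{T-1}(1-y-\delta)}\le\frac{c_0^{1-T}+1-c}{1-Cc_0}\,y^T.$$
The last fraction is below $1$ for small $c_0$. This proves (5.4).

Let $\Phi=1-S_j+Ky$. Where $\Phi<c_0(m+1-j)/m$, both hypotheses of (5.4) hold, because $(m+1-j)\,x_{(m+1)}\le1-S_j$. There $s\dot y\ge cy_m\ge c\delta$, while (5.1) gives $-s\dot S_j\ge-C\delta$. So $s\dot\Phi\ge\delta$ for a large constant $K$. Applying (F3) to $-\Phi$ shows that $\Phi\ge c_0(m+1-j)/m$ at all times. Since $\Phi\le(1+K)(1-S_j)$, we obtain (5.3).

*Step 4: if $r<M$, then (i) holds.* For $r=1$ this is Step 2. Otherwise $m=r-1\ge1$. Let $j=\lfloor r/2\rfloor$. Steps 2 and 3 give $c\le S_j\le1-c$.

Let a flat vector nearest to $x$ have $r'$ nonzero entries. If $r'\ge r$, then $S_j\le j/r+\rho(x)$. If $r'<r$, then
$$S_j\le\frac jr+\frac{r-r'}r+\rho(x),\qquad \rho(x)\ge1-S_{r'}\ge c\,\frac{r-r'}r,$$
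by (5.3). In both cases $S_j-j/r\le C\rho(x)$. Thus (5.1) and (F3) give $S_j-j/r\le C\delta$.

The concave sequence $S_i-i/r$ vanishes at $i=0$, is at least $-C\delta$ at $i=r$, and is at most $C\delta$ at $j\in[r/3,r/2]$. It is therefore $O(\delta)$ from above for all $i\le r$. Together with Step 2, this gives $d(x,u_A)\le C\delta$.

*Step 5: if $r\ge M$, then (ii) holds.* Here $n\ge M$ and $m=M-2$. Put $\epsilon=K\delta^{1/(5+b)}$ for a large constant $K$. Choose an even integer $j=2i$ between $(1-2\epsilon)M$ and $(1-\epsilon)M$. By (5.3), $1-S_j\ge c\epsilon$ at all times. Let $R=S_i/S_j-\frac12$, and consider the region
$$\mathcal G=\{S_j>\epsilon,\ R>\epsilon\}.$$

In $\mathcal G$ we have $2S_i-S_j>2\epsilon^2$, whereas every flat vector has either $2S_i=S_j$ or $S_j=1$. Thus $\rho(x)\ge c\epsilon^2$, and (5.1) gives
$$-s\dot S_j\ge c\epsilon^3\quad\text{in }\mathcal G.\tag{5.5}$$

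Let $B_1\subset B$ index the $i$ and $j$ largest entries, and let $x',q'$ be $x,q$ conditioned on $B$. In $\mathcal G$ we have $d(x',q')\le2\delta/\epsilon$, so $\eta(x',q')\le C\delta\epsilon^{-b}$ by (4.2). Conditioning commutes with $\tau$. For the velocity $\tau(q)-x$, we therefore have
$$\dot R=\frac{\tau(q)(B)}{S_j}\big(\tau(q')(B_1)-x'(B_1)\big).$$
Lemma 2, applied on $B$, yields
$$-s\dot R\ge-C\delta\epsilon^{-b-1}\quad\text{in }\mathcal G.\tag{5.6}$$

Suppose that $S_j>\epsilon$ and $R>2\epsilon$ at some time, and follow the trajectory in the time direction $-s$. By (5.5), it leaves $\mathcal G$ within time $C\epsilon^{-3}$, and it must leave through $R=\epsilon$. By (5.6), $R$ falls by at most $C\delta\epsilon^{-b-4}$ during that time. This is less than $\epsilon$ for large $K$, a contradiction. Hence at all times
$$\sum_{l\le j}|x_{(l)}-x_{(i)}|=2S_i-S_j=2RS_j\le4\epsilon.$$
Replacing the $j$ largest entries by their mean moves $x$ by at most $4\epsilon$. Then replacing the $M$ largest by their mean moves it by at most $(M-j)/j\le C\epsilon$. The result lies in $\mathcal P_M$. ∎

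For $n<M$ only (i) is possible, so heat death holds with an error linear in $\delta$. The next result shows that alternative (ii) cannot be narrowed.

### 5.2. Error above the threshold leads to recurrence

Temperature moves the data in one direction between flat vectors of different widths. A learner can undo this motion one output at a time, which at width $m$ requires an error just above $\delta_m$.

**Theorem 2.** *Let $n\ge M$, $\mu\in\mathcal P_M$ and $\alpha>0$. For every sufficiently large initial dataset with $\Theta^*(\ell)$ sufficiently close to $\mu$, there is a $\delta$-accurate learner with the following property. With probability at least $1-\alpha$, every vector of $\mathcal P_M$, including $\mu$, is a limit point of both $\Theta(k)$ and $\Theta^*(k)$.*

*Proof.* Fix $\delta'\in(\delta_M,\delta)$. An *arc* is a continuous pair $(x(t),q(t))$ with $\dot x=\tau(q)-x$ and $d(x,q)\le\delta'$. We use two kinds.

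*Free arcs.* Let $\nu\in\mathcal P_M$ have positive entries, and let $B$ index its maximal entries, so that $|B|\ge M$. On the interval where $\|\nu\|_\infty^{1-\beta}+(1-\beta)v>0$, set
$$X_i(v)=\big(\nu_i^{1-\beta}+(1-\beta)v\big)_+^{1/(1-\beta)}.$$
Then $X_i'=X_i^\beta$. In the time $t=\log\sum_iX_i$, the pair $q=x=X/\sum_iX_i$ is an arc through $\nu$. As $t$ ranges over $\mathbb R$, it runs from $u_B$ to $u_{[n]}$ if $T>1$, and from $u_{[n]}$ to $u_B$ if $T<1$.

*Forced arcs.* Let $|A|=m\ge M$, $i\notin A$ and $\kappa=\min\{\frac12,\delta'-\delta_M\}$. Take a solution of
$$\dot y=-s\kappa\,y\,\big(1-(m+1)y\big),\qquad 0<y<1/(m+1).$$
Since $y/2\le y+\dot y\le1/(m+1)$, the number $z=h_m^{-1}(y+\dot y)$ satisfies $|z-y|\le\delta_m+\kappa\le\delta'$. By Lemma 1(a),
$$x=(1-y)u_A+ye_i,\qquad q=(1-z)u_A+ze_i$$
is an arc. It runs from $u_{A\cup\{i\}}$ to $u_A$ if $T>1$, and in the opposite direction if $T<1$.

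*The schedule.* The free arc through $\nu$ and $n-|B|$ forced arcs form a loop through $u_{[n]}$. Let $\epsilon=(\delta-\delta')/5$. Choose positive vectors $\nu_1,\nu_2,\ldots\in\mathcal P_M$ that accumulate at every point of $\mathcal P_M$, with $d(\nu_1,\mu)\le\epsilon$. Starting at $\nu_1$, follow their loops in turn, changing loops at $u_{[n]}$.

Truncate each arc to a finite interval, long enough that the jumps between consecutive arcs have total size at most $\epsilon$. Keep at least one unit of time on the free arc after each $\nu_j$. This defines a piecewise continuous pair $(x^\circ,q^\circ)$ on $[0,\infty)$.

Assume $d(\Theta^*(\ell),\mu)\le\epsilon$, and let $\bar x$ solve
$$\dot{\bar x}=\tau(q^\circ(t))-\bar x,\qquad\bar x(0)=\Theta^*(\ell).$$
Between jumps, $\bar x-x^\circ$ decays like $e^{-t}$. Thus $d(\bar x,x^\circ)$ is at most $3\epsilon$ and tends to zero.

*The learner.* First consider the process with $\Theta(k)=q^\circ\big(\log((k+W_k)/\ell)\big)$, where the $W_k$ are independent and uniform on $[0,1]$. Its samples are independent. Integrating the equation for $\bar x$ gives $\mathbb E\,\Theta^*(k)=\bar x(\log(k/\ell))$.

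By Hoeffding's inequality, $d(\Theta^*(k),\mathbb E\,\Theta^*(k))$ tends to zero almost surely. It stays below $\epsilon$ with probability at least $1-2^n\sum_{k\ge\ell}e^{-2k\epsilon^2}$, which exceeds $1-\alpha$ for large $\ell$. On that event, if $\ell\ge1/\epsilon$,
$$d(\Theta(k),\Theta^*(k))\le\delta'+4\epsilon+1/\ell\le\delta\quad\text{for all }k.$$
At the first step after the schedule passes $\nu_j$, both vectors are within $o(1)$ of $\nu_j$ as $j\to\infty$.

The required learner uses this model whenever it is within $\delta$ of $\Theta^*(k)$, and uses $\Theta^*(k)$ otherwise. It is always $\delta$-accurate, and it agrees with the process above on the stated event. ∎

**Corollary 1.** *Let $\delta=a/n$ with $a$ fixed and $n\to\infty$.*

- *If $a<c_T$, every $\delta$-accurate learner has $\limsup_k\rho(\Theta(k))\le C\delta$ almost surely.*
- *If $a>c_T$, put $Z=1+\log(a/c_T)$. For a suitable dataset and $\delta$-accurate learner, with probability arbitrarily close to one,*
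$$\limsup_k\rho(\Theta(k))\ge1-\frac{1+\log Z}{Z}-o(1).$$

*The limiting lower bound is positive, and tends to $1$ as $a\to\infty$.*

*Proof.* By (4.1), $M/n\to c_T/a$, so the first claim follows from Theorem 1. For the second, apply Theorem 2 to the Zipf law $\mu_i=1/(Z_n\max\{i,M\})$. Its normalizing constant $Z_n\ge1$ tends to $Z$. For $|A|=r$,
$$1-d(\mu,u_A)=\sum_{i\in A}\min\Big\{\mu_i,\frac1r\Big\}\le\int_0^r\min\Big\{\frac1{Z_nt},\frac1r\Big\}\,dt=\frac{1+\log Z_n}{Z_n}.\qquad∎$$

For example, with $T=0.7$ and $10^5$ outputs, the threshold is about $1.3\cdot10^{-6}$.

Every $\mu$ lies within $M\|\mu\|_\infty$ of $\mathcal P_M$. So any distribution with entries much smaller than $\delta$ can approximately recur. This is consistent with the formal statements of [9], which place such vectors in their neighborhood of the boundary.

**Remark 1.** If returns within a prescribed distance suffice, the learner can also have excess training loss $\mathrm{KL}(\Theta^*\|\Theta)\le C\delta$. On a forced arc $mz\ge\frac12(my/2)^T$, so $\mathrm{KL}(x\|q)\le y\log(y/z)+2z\le C/m\le C\delta$. Take $\epsilon$ smaller in the proof and replace $q^\circ$ by $(1-\epsilon)q^\circ+\epsilon u_{[n]}$. For fixed $n$, the data stay within $O(\epsilon^{\min\{1,\beta\}})$ of $x^\circ$, while the model's log-probabilities are $O(\log(1/\epsilon))$. The additional loss therefore vanishes as $\epsilon\to0$.

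### 5.3. Overweighting one example cancels low temperature

The preceding learner follows a schedule. For $T<1$ there is one that needs no schedule, no target and no record of which data are original.

Given $x=\Theta^*(k)$, put
$$\pi_i=x_i\Big(1-\big(x_i/\|x\|_\infty\big)^{\beta-1}\Big),\qquad\Pi=\sum_i\pi_i.$$
If $\Pi=0$, return $x$. Otherwise draw an index $J$ with probabilities $\pi_j/\Pi$, and return
$$\Theta(k)=\frac{x+\omega e_J}{1+\omega},\qquad \omega=\big(x_J^\beta+\Pi\|x\|_\infty^{\beta-1}\big)^T-x_J.\tag{5.7}$$

**Theorem 3.** *Let $T<1$. Under the learner (5.7), the dataset has exactly the law that it has under exact learning at temperature $1$. Moreover, with $x=\Theta^*(k)$,*
$$\max\big\{d(x,\Theta(k)),\ \mathrm{KL}(x\|\Theta(k))\big\}\le\Pi^T\|x\|_\infty^{1-T}\le\|x\|_\infty^{1-T}.\tag{5.8}$$
*Consequently, if $\epsilon>0$ and $\|\Theta^*(\ell)\|_\infty+\epsilon\le\delta^{1/(1-T)}$, some $\delta$-accurate learner achieves*
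$$\operatorname P\Big(\sup_{k\ge\ell}d(\Theta^*(k),\Theta^*(\ell))\le\epsilon\Big)\ge1-\frac n{4\ell\epsilon^2}.$$

*Proof.* If $\Pi=0$, then $x$ is flat and $\tau(x)=x$. Otherwise, since $\sum_ix_i^\beta=(1-\Pi)\|x\|_\infty^{\beta-1}$, the $\beta$-th powers of the entries of $x+\omega e_J$ sum to $\|x\|_\infty^{\beta-1}$. Hence
$$\tau(\Theta(k))=x-\pi+\Pi e_J,$$
whose average over $J$ is $x$. Given the dataset, the next sample therefore has law $\Theta^*(k)$. This proves the first claim.

Subadditivity of $z\mapsto z^T$ gives $\omega\le\Pi^T\|x\|_\infty^{1-T}$. The distance in (5.8) is at most $\omega$, and the divergence is at most $\log(1+\omega)$.

Finally, $\Theta^*(k)$ is a martingale in the filtration of the data, and its increments have mean squared Euclidean norm at most $(k+1)^{-2}$. Doob's inequality and $d\le\frac{\sqrt n}2\|\cdot\|_2$ give the probability bound. On that event, (5.8) is at most $\delta$ at all times. Returning $x$ whenever (5.7) would violate Assumption 1 changes nothing there. ∎

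A large, diffuse dataset can thus be preserved forever at any low temperature, with arbitrarily small excess loss and no fresh data.

### 5.4. High temperature leads to heat death on average

No such cancellation is possible for $T>1$. Let $\sigma_{\rm TV}(n,\delta)$ be the least number that bounds $\bar\rho$ almost surely, for all initial datasets and all $\delta$-accurate learners. Define $\sigma_2(n,\delta)$ in the same way under the assumption $\|\Theta(k)-\Theta^*(k)\|_2\le\delta$ of [9].

**Theorem 4.** *Uniformly in $n\ge2$ and $0<\delta\le1$,*
$$\sigma_{\rm TV}(n,\delta)\asymp\begin{cases}\delta,&T>1,\\ \min\{1,\ \delta+n^{1/T-1}\delta^{1/T}\},&T<1,\end{cases}$$
$$\sigma_2(n,\delta)\asymp\begin{cases}\min\{1,\ \sqrt n\,\delta\},&T\ge\frac12,\ T\ne1,\\ \min\{1,\ \sqrt n\,\delta+n^{1/T-1}\delta^{1/T}\},&T<\frac12.\end{cases}$$

*Proof. Upper bounds.* Let $\bar\eta$ be the supremum of $\eta(x,q)$ over the pairs allowed by the relevant accuracy assumption. We show that $\bar\rho\le C\bar\eta$, and may assume that $\bar\eta$ is small.

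Extend $j\mapsto S_j(x)$ linearly between integers. Let $N(x)\in[\frac12,\frac n2]$ be the point where it equals $\frac12$. This is a fractional version of the size of the "nucleus" of [6]. Our Lyapunov function is $s\log N$.

The entry $a=x_{(\lceil N\rceil)}$ is at least $1/(2n)$, so $N$ is Lipschitz in $x$. Let $w$ give weight $1$ to the $\lfloor N\rfloor$ largest entries, $N-\lfloor N\rfloor$ to the next, and $0$ to the rest. Along a limit trajectory, put $F=-\langle w,\dot x\rangle$. Then $a\dot N=F$ almost everywhere. Where $N$ is not an integer, this follows by differentiating $S_N=\frac12$ and using (F2). On each set where $N$ equals an integer, both sides vanish almost everywhere.

Lemma 2 and the identity $aN=\frac12-\sum_iw_i(x_i-a)$ give
$$sF\ge c\Psi-C\bar\eta,\qquad\tfrac12-\Psi\le aN\le\tfrac12.$$
If $sF\ge0$, then $sF/(aN)\ge2sF$. If $sF<0$, then $\Psi\le C\bar\eta\le\frac14$, so $sF/(aN)\ge4sF$. In both cases
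$$\frac{d}{dt}\big(s\log N\big)\ge c\rho(x)-C\bar\eta.$$
Every limit trajectory therefore satisfies $\int_0^L\rho(x)\,dt\le C\bar\eta L+C\log n$.

By Lemma 3, the same bound holds for $\limsup_{t\to\infty}\int_t^{t+L}\rho(\xi)$. Letting $L\to\infty$ bounds the long-run average of $\rho(\xi)$ by $C\bar\eta$. Step $k$ occupies time $1/k+O(k^{-2})$, and $d(\Theta(k),\Theta^*(k))\le\bar\eta$. Hence $\bar\rho\le C\bar\eta$.

It remains to bound $\bar\eta$. In total variation, $\bar\eta\le\delta$ for $T>1$, and (4.2) with $B=[n]$ covers $T<1$. In the Euclidean case $d(x,q)\le\sqrt n\,\delta$. The second term of $\eta$ is at most $n^{\beta-1}\|q-x\|_\beta^\beta$. This is at most $(\sqrt n\,\delta)^\beta$ for $1<\beta\le2$, and at most $n^{\beta-1}\delta^\beta$ for $\beta>2$.

*Lower bounds.* For $0<\lambda\le\frac13$, let $x^\lambda$ consist of $\lfloor n/2\rfloor$ pairs of entries $(1\pm\lambda)/n$, with one further entry $1/n$ if $n$ is odd. Each pair contributes at least $2\lambda/n$ to the $1$-norm distance from any flat vector. Thus $\rho(x^\lambda)\ge\lambda/3$. Both learners below return $\Theta^*(k)$ whenever their rule would violate the accuracy assumption.

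The first learner keeps $\Theta(k)=x^\lambda$. Take $\lambda=c\delta$ in total variation and $\lambda=c\min\{1,\sqrt n\,\delta\}$ in the Euclidean case. Since $\|\tau(x^\lambda)-x^\lambda\|_\infty\le C\lambda/n$, these two vectors are within $\delta/2$ in the relevant distance. Start from a large dataset close to $\tau(x^\lambda)$. By Hoeffding's inequality, the rule is admissible forever with positive probability. Then $\bar\rho\ge\lambda/3$.

For $T<1$, the second learner is (5.7), started from a large dataset close to $x^\lambda$. Near $x^\lambda$ we have $\Pi\le C\lambda$ and $\|x\|_\infty\le2/n$, so $\omega\le(C\lambda n^{1-\beta})^T$. Its error in either distance is at most $2\omega$. This is at most $\delta$ for
$$\lambda=c\min\{1,n^{\beta-1}\delta^\beta\}.$$
By the martingale bound in Theorem 3, the data remain near $x^\lambda$ forever with positive probability. Then $\bar\rho\ge\lambda/4-\delta$.

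The first example always gives at least $c\delta$, so the larger of the two lower bounds has the stated order. ∎

For $T>1$, the model therefore spends at most a fraction $C\delta/\epsilon$ of logarithmic time at distance $\epsilon$ or more from the flat vectors, whatever the value of $n$. The returns of Theorem 2 are rare at high temperature. At low temperature, a learner can stay a fixed distance from flatness forever once $\delta$ is of order $n^{-(1-T)}$, and no smaller order suffices.

## 6. Conclusion

Accuracy in total variation guarantees heat death up to the scale $\delta=c_T/n$ and no further. Beyond that scale, all distributions with a plateau of width about $c_T/\delta$ can recur. On average, heat death survives in every dimension at high temperature, but at low temperature only while $\delta\ll n^{-(1-T)}$.

We have not optimized the exponent $1/(5+b)$ in Theorem 1. We also do not know whether the errors of common training algorithms produce the effects constructed here. Any theorem that excludes them must use more about training than the size of its error.

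## References

1. D. Barzilai and O. Shamir, *When models don't collapse: On the consistency of iterative MLE*, arXiv:2505.19046 (2025).
2. M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim. **44** (2005), 328–348.
3. M. Gerstgrasser et al., *Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data*, arXiv:2404.01413 (2024).
4. B. Gharesifard and P. Tabuada, *Preventing model collapse when training LLMs with synthetic data*, IEEE Conference on Decision and Control, 2025.
5. B. M. Hill, D. Lane, and W. Sudderth, *A strong law for some generalized urn processes*, Ann. Probab. **8** (1980), 214–226.
6. A. Holtzman et al., *The curious case of neural text degeneration*, International Conference on Learning Representations, 2020.
7. S. Laruelle and G. Pagès, *Nonlinear randomized urn models: a stochastic approximation viewpoint*, Electron. J. Probab. **24** (2019), no. 98.
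8. M. Marchi, J. P. Silvestre, B. Gharesifard, and P. Tabuada, *Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data*, arXiv:2609.18878 (2026).
9. M. Marchi, S. Soatto, P. Chaudhari, and P. Tabuada, *Heat death of generative models in closed-loop learning*, arXiv:2404.02325 (2024).
10. A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.
11. I. Shumailov et al., *AI models collapse when trained on recursively generated data*, Nature **631** (2024), 755–759.
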